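# Mobility edge and fractal eigenvectors of graph Laplacians at polylogarithmic mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large mean degree $c$, the eigenvalue distribution of the Laplacian of an Erdős–Rényi graph approaches Fyodorov's zero-row-sum curve, centered at $c$ and of width $\sqrt c$. This curve has Gaussian tails, produced by vertices of unusual degree. We ask whether the eigenvectors in these tails stay on individual vertices or spread between them.

We answer this question for unweighted graphs with $N$ vertices and $c=(\log N)^{\kappa+o(1)}$, for every fixed $\kappa>1$. Counted from either end of the spectrum, a localization transition occurs at the index $k_*=N^{(\kappa+1)/2\kappa}$. Before this index, eigenvectors sit on single vertices. Beyond it, eigenvectors of index about $k$ occupy $(k/k_*)^{2\kappa/(\kappa-1)}$ vertices. Both statements hold up to factors $N^{o(1)}$, and for all but a vanishing fraction of the eigenvectors. The proof also bounds the eigenvalue density in the tails on all scales down to $N^{-1+\varepsilon}$.

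## 1 Introduction

Diffusion on a network, its vibrations and its electrical response are all governed by the graph Laplacian $L=D-A$. Here $A$ is the adjacency matrix and $D$ is the diagonal matrix of the degrees $d_v$. Consider an Erdős–Rényi graph $\mathcal G$ with $N$ vertices, edge probability $p$ and mean degree $c=Np$. Because the rows of $L$ sum to zero, its diagonal fluctuates on the same scale $\sqrt c$ as the spectrum of its centered offdiagonal part. At large $c$, the eigenvalue distribution therefore approaches the curve found by Fyodorov [2], which is the free convolution of a semicircle and a Gaussian [3]. Akara-pipattana and Evnin [1] computed the leading finite-degree correction to this curve and discussed the analogy with the Rosenzweig–Porter ensemble.

The Rosenzweig–Porter ensemble is best known for its eigenvectors. They can be localized, fully extended, or spread over a fractional power of $N$ sites [4,5,6]. It is natural to ask whether these phases also occur in the tails of the Laplacian spectrum, and where.

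Huang and Landon [8] proved delocalization and GOE statistics in the bulk of the Laplacian spectrum for $c\ge N^\varepsilon$. For dense matrices, the extreme eigenvalues are treated in [9], and eigenvalue gaps and small eigenvector entries in [10]. See also [11] for the bulk and the extreme eigenvalues at lower degrees. The closest work to ours concerns the adjacency matrix at $\sqrt{\log N}\ll c\lesssim\log N$. There, Alt, Ducatez and Knowles found a semilocalized phase [12] and proved localization of the $N^\beta$ extreme eigenvectors for $\beta<1/24$ [13]. Tarzia [14] predicted a further transition to fractal eigenvectors inside that phase. None of these results locates the transition in the Laplacian tails.

Throughout this article,

$$c=(\log N)^{\kappa+o(1)},\qquad \kappa>1\text{ fixed},\qquad \gamma=\frac1\kappa,\qquad \mu=\frac2{1+\gamma}\in(1,2).\tag{1.1}$$

The following heuristic suggests the answer. At an eigenvalue $c+E$ in the tails, $|E|\asymp\sqrt{c\log N}=c^{1/\mu+o(1)}$. The tunneling amplitude across a distance $r$ is $|E|^{-r}$, and there are $c^r$ vertices at that distance. The amplitudes thus have a power-law distribution of index $\mu$, as in the Lévy–Rosenzweig–Porter ensemble of Biroli and Tarzia [7]. Their typical value is $N^{-1/\mu}$, to be compared with a level spacing of roughly $1/k$ near the $k$-th eigenvalue. We accordingly define

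$$k_*=N^{1/\mu}=N^{(1+\gamma)/2},\qquad m_k=\max\big\{1,(k/k_*)^{2/(1-\gamma)}\big\}.\tag{1.2}$$

We discard the constant eigenvector of $L$ and fix any orthonormal eigenbasis of its orthogonal complement. The *mass* of an eigenvector $\psi$ on a set of vertices is the sum of $\psi(v)^2$ over that set. All statements assume (1.1) and sufficiently large $N$.

**Theorem 1.** *For every $\varepsilon>0$ there is $\zeta>0$ such that, for any $1\le k<N$, the following holds with probability at least $1-N^{-\zeta}$. All but at most $kN^{-\zeta}$ of the eigenvectors $\psi$ of the $k$ largest eigenvalues of $L$ have these properties:*

*(a) $\|\psi\|_\infty^2\le N^\varepsilon/m_k$;*

*(b) some set of at most $N^\varepsilon m_k$ vertices carries mass at least $1-c^{-\zeta}$;*

*(c) if $k\le N^{-\varepsilon}k_*$, a single vertex carries mass at least $1-c^{-\zeta}$.*

*The same is true of the $k$ smallest eigenvalues.*

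For $k\le N^{1-\varepsilon}$, the $k$-th eigenvalue from either end is at distance $(1+o(1))\sqrt{2c\log(N/k)}$ from $c$. The mobility edges, and the fractal dimension $\log m_k/\log N$ of typical eigenvectors, are therefore asymptotically

$$\lambda_\pm=c\pm\sqrt{(1-1/\kappa)\,c\log N},\qquad \mathcal D(\lambda)=\max\Big\{0,\;1-\frac{(\lambda-c)^2}{(1-1/\kappa)\,c\log N}\Big\}.\tag{1.3}$$

The limiting eigenvalue curve does not depend on $\kappa$, but the mobility edge does, and it moves toward the center as $\kappa\downarrow1$.

Part (a) follows from a bound on the whole eigenbasis.

**Theorem 2.** *For every $\varepsilon>0$, with probability at least $1-1/N$, and for all $\theta\in(0,1]$, at most $N^\varepsilon k_*\theta^{-(1-\gamma)}$ eigenvectors have $\|\psi\|_\infty\ge\theta$.*

Parts (b) and (c) require showing that eigenvalues do not cluster, although the matrix entries are integers and there is no continuous parameter to average over. The mechanism that achieves this also gives a Wegner estimate.

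**Theorem 3.** *Fix $\delta\in(0,1/10)$ and $\varepsilon>0$. Suppose that*

$$|E|\le4\sqrt{c\log N},\qquad e^{-E^2/2c}\le\varrho\le N^{-8\delta},\qquad N^{-1+2\delta}\le\eta\le1.\tag{1.4}$$

*Let $\nu(\eta)$ be the number of eigenvalues of $L$ within $\eta$ of $c+E$. Then $\mathbb E\,\nu(\eta)\le N^{1+\varepsilon}\varrho\eta$. Moreover, the probability that $\nu(\eta)>N^\varepsilon(1+N\varrho\eta)$ decays faster than any power of $N$.*

After collecting some tools in section 2, we prove Theorem 2 in section 3 and Theorem 3 in section 4. Section 5 completes the proof of Theorem 1.

## 2 The Laplacian as a perturbed diagonal matrix

### 2.1 Degrees and norms

A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants implicit in $O$, $\lesssim$ and $\asymp$ may depend on all fixed parameters. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_s$ for the $\ell^s$ norm, and $u_Y$ for the restriction of $u$ to a set $Y$.

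Put

$$H=L-c=\Delta-A,\qquad \Delta=D-c,\qquad X=A-p\mathbf 1\mathbf 1^T.$$

Since $c\gg\log N$, the binomial tail estimates give

$$\mathbb P\big(\pm(d_v-c)\ge E\big)=N^{o(1)}e^{-E^2/2c},\qquad 0\le E\le5\sqrt{c\log N}.\tag{2.1}$$

By [17, Corollary 3.12 and Remark 3.13], $\mathbb P(\|X\|>C\sqrt c+t)\le Ne^{-t^2/C}$ for an absolute constant $C$. Together with Bernstein's inequality, this shows that w.o.p.

$$\|X\|\lesssim\sqrt c,\qquad \|\Delta\|\le\sqrt{c\log N}\,\log c=c^{1/\mu+o(1)}.\tag{2.2}$$

We assume (2.2) in all deterministic arguments. It implies $\|X\|_{1\to1}\le3c$, so Riesz–Thorin interpolation gives

$$\|X\|_{s\to s}\lesssim c^{1/s},\qquad 1\le s\le2.\tag{2.3}$$

The same bound holds for vectors with entries in a Hilbert space. This is where $\mu$ enters the proofs. In the tails, $X$ is a small perturbation on $\ell^s$ when $s>\mu$. When $s<\mu$, it dominates the diagonal on sparse vectors.

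The eigenvalues of $\Delta-X$ are those of $H$, with the trivial eigenvalue $-c$ replaced by $0$. By Weyl's inequality, they differ from the ordered entries of $\Delta$ by $O(\sqrt c)$. In particular, they all lie in $[-3\sqrt{c\log N},3\sqrt{c\log N}]$ with probability $1-O(N^{-2})$.

Two degrees share only one edge variable. Hence the number of vertices in either tail (2.1) has variance $O(M+pM^2)$, where $M$ is its mean. Fix $\beta>0$ and suppose that $Ne^{-E_0^2/2c}=kN^\beta\le N^{1-\beta}$ with $E_0>0$. Chebyshev's inequality then gives, with probability at least $1-N^{-\beta+o(1)}$,

$$H\text{ has at least }k\text{ nontrivial eigenvalues above }E_0\text{ and at least }k\text{ below }-E_0.\tag{2.4}$$

Markov's inequality gives the matching upper bound on the counts used for (1.3).

### 2.2 Resolvents

Let $z=E+i\eta$ with $\eta>0$, and $G=(H-z)^{-1}$. For a set of vertices $T$, let $G^{(T)}$ be the inverse of the restriction of $H-z$ to the complement of $T$, extended by zero. For real vectors $e$, we have the Ward identity

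$$\eta\|G^{(T)}e\|^2=\operatorname{Im}e^TG^{(T)}e.$$

For a distinguished vertex $x$, write

$$\hat G=G^{(\{x\})},\qquad Z=1/G_{xx},\qquad h=ZG\delta_x=\delta_x+\hat GA\delta_x.$$

Then

$$h(x)=1,\qquad (H-z)h=Z\delta_x,\qquad \eta\le\eta\|h\|^2\le|Z|.\tag{2.5}$$

Adding or deleting edges $ay$ that do not contain $x$ changes $H$ to $H\pm FF^T$, where $F$ has columns $\delta_a-\delta_y$. With $M=(I\pm F^T\hat GF)^{-1}$, the resolvent identity gives

$$\hat G'=\hat G\mp\hat GFMF^T\hat G,\qquad h'=h\mp\hat GFMF^Th,\qquad Z'=Z\pm h^TFMF^Th.\tag{2.6}$$

## 3 Delocalization

In this section, $s\in(1,\mu)$ is fixed, $q=(\log c)^{-2}$, and all vectors are real.

### 3.1 Typical coordinates of approximate eigenvectors

Our first lemma bounds the tunneling amplitude from below. It uses the known relation between expansion and restricted isometry in $\ell^s$ [18], followed by a net argument in the spirit of [19].

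**Lemma 1.** *There is a constant $C_1$ such that the following holds with probability $1-O(N^{-2})$. Suppose that $|E|\le4\sqrt{c\log N}$, $u\perp\mathbf 1$, and*

$$\|(H-E)u\|\le c^{-C_1}N^{1/2-1/s}\|u\|_s.$$

*Then $|u(y)|\ge c^{-C_1}N^{-1/s}\|u\|_s$ for at least $qN$ vertices $y$.*

*Proof.* Normalize $\|u\|_s=N^{1/s}$. Let $u^*(m)$ be the $m$-th largest modulus of a coordinate. Let $u^{[m]}$ retain only the $m$ largest coordinates, and put $t(m)=\|u-u^{[m]}\|$. Set $C_0=6+s/(s-1)$ and $M_0=\lfloor Nc^{-C_0}\rfloor$.

*Step 1: $t(M_0)\gtrsim\sqrt N$.* The probability that some set of $j\le N/c^4$ vertices spans more than $3j/2$ edges is at most

$$\sum_{5\le j\le N/c^4}\big(Cc^{3/2}\sqrt{j/N}\big)^j=O(N^{-2}).$$

Exclude this event. Given $B$ with $|B|\le M_0$, let $Y$ be the set of vertices outside $B$ with at least two neighbors in $B$. Writing $e(\cdot)$ for numbers of edges, we have $|Y|\le e(B,Y)/2\le c|B|$ and $e(B)+e(B,Y)\le\frac32(|B|+|Y|)$. Therefore

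$$\sum_y(\deg_B y-1)_+\le2e(B)+e(B,Y)\le6|B|.\tag{3.1}$$

Order the support of $\varphi=u^{[M_0]}$ by decreasing modulus. In each sum $(A\varphi)(y)=\sum_{v\sim y}\varphi(v)$, call the first term leading. Apply (3.1) to the initial segments of the ordering and sum by parts. This shows that the sum of $|\varphi(v)|^s$ over all nonleading terms is at most $6\|\varphi\|_s^s$.

The leading terms thus form a vector whose $s$-th power norm is at least $(c/2-6)\|\varphi\|_s^s$. By Hölder's inequality, the remaining terms form one whose $s$-th power norm is at most $6(2c)^{s-1}\|\varphi\|_s^s$. Also,

$$\|p\mathbf 1\mathbf 1^T\varphi\|_s\le c(M_0/N)^{1-1/s}\|\varphi\|_s\le\|\varphi\|_s.$$

Since $s<2$, it follows that $\|X\varphi\|_s\gtrsim c^{1/s}\|\varphi\|_s$.

On the other hand, $Xu=(\Delta-E)u-(H-E)u$ has $\ell^s$ norm $o(c^{1/s})\|u\|_s$, because $s<\mu$. By (2.3), this forces $\|u-\varphi\|_s\gtrsim\|u\|_s$. Hölder's inequality gives $t(M_0)\gtrsim\sqrt N$.

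*Step 2: a net estimate.* We claim that w.o.p.

$$\sqrt m\,\varphi^*(m)\lesssim\|(X\varphi)_{B^c}\|+c^{-C_1}\sqrt N\tag{3.2}$$

whenever $M_0\le m\le|B|\le\min(m\sqrt c,\lceil qN\rceil)$, the vector $\varphi$ is supported in $B$, and $\|\varphi\|_1\le N$.

For fixed $B$ and $\varphi$, the coordinates $(X\varphi)(y)$ with $y\notin B$ are independent. Select the $m'=\min(m,\lfloor1/(2p)\rfloor)$ largest coordinates of $\varphi$, and condition on all other edges at $y$. The value of $(X\varphi)(y)$ when $y$ has no selected neighbor differs by at least $\varphi^*(m)$ from each value it takes when $y$ has exactly one. Hence $|(X\varphi)(y)|\ge\varphi^*(m)/2$ with probability at least $pm'/2$. By Chernoff's bound, (3.2) fails with probability at most $\exp(-\min(N,cm)/C)$.

Rounding coordinates toward zero to multiples of $c^{-C_1-1}$ produces an error allowed in (3.2). At a given size $|B|$, there are $\exp(O(|B|\log c))$ choices of $B$ and of a rounded vector. Since $|B|\log c=o(\min(N,cm))$, a union bound proves the claim.

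*Step 3: iteration.* Put $M_{i+1}=\min(\lfloor M_i\sqrt c\rfloor,\lceil qN\rceil)$, and let $B$ consist of the $M_{i+1}$ largest coordinates of $u$. The approximate eigenvalue equation gives

$$\|(Xu^{[M_{i+1}]})_{B^c}\|\le c\,t(M_{i+1})+c^{-C_1}\sqrt N.$$

Applying (3.2) with $m=M_i$, we obtain

$$t(M_i)^2\le t(M_{i+1})^2+M_{i+1}u^*(M_i)^2\le c^3\big(t(M_{i+1})^2+c^{-2C_1}N\big).$$

We reach $\lceil qN\rceil$ in at most $2C_0+2$ steps. If $C_1$ is large compared with $C_0$, then $t(\lceil qN\rceil)\ge c^{-C_1}\sqrt N$, and so $u^*(\lceil qN\rceil)\ge c^{-C_1}$. ∎

### 3.2 Exchanging the neighbors of two vertices

The row constraint makes each row of $L$ depend on the corresponding minor. Independence is recovered by reshuffling the neighbors of two vertices, which preserves all other degrees (cf. [10]).

**Lemma 2.** *Let $r=\lceil\sqrt{c\log N}\rceil$. Fix vertices $x\ne x'$, an energy $E$, and $\eta,a>0$. Let $Y$ be the set of other vertices adjacent to exactly one of $x,x'$. W.o.p. the following implication holds. If there is a subspace of dimension $r+3$ on which*

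$$\|(H-E)u\|\le\eta\|u\|,\qquad\|u_Y\|\ge a\|u\|,$$

*then every unit eigenvector $\psi$ of $H$ with eigenvalue in $[E-\eta,E+\eta]$ satisfies $|\psi(x)-\psi(x')|\le4\eta/a$.*

*Proof.* Let $H''$, $w$ and $w'$ be the restrictions of $H$, $A\delta_x$ and $A\delta_{x'}$ to the other $N-2$ vertices. Condition on $w+w'$ and on all edges not recorded in $w,w'$. This fixes $H''$ and $Y$, while $w-w'$ consists of independent uniform signs on $Y$.

Impose the three conditions $u(x)=u(x')=u^T(w+w')=0$ on the given subspace. We obtain an $r$-dimensional space $V\perp w+w'$ on which $\|(H''-E)u\|\le\eta\|u\|$ and $\|u_Y\|\ge a\|u\|$. The existence of such a space depends only on the conditioned data, so we may choose $V$ as a function of those data.

Let $\Pi$ project onto the $r$-dimensional space $\{u_Y:u\in V\}$. The Hanson–Wright inequality [20] gives

$$\mathbb P\big(\|\Pi(w-w')\|^2\le r/2\big)\le2e^{-r/C},$$

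which is negligible. So w.o.p. some unit $u\in V$ has $|u^T(w-w')|\ge a$. Pair this $u$ with the equation

$$(H''-\lambda)\psi''=\psi(x)w+\psi(x')w',$$

where $\lambda$ is the eigenvalue and $\psi''$ is the restriction of $\psi$. The result is $a|\psi(x)-\psi(x')|/2\le2\eta$. ∎

The next lemma supplies the subspace. It uses a regularized version of Forster's isotropic position [21].

**Lemma 3.** *Let $U$ be a subspace of dimension $n_0=\lceil c\rceil$ in which every unit vector has at least $qN$ coordinates of modulus at least $a>0$. Then, for $\gtrsim q^2N$ vertices $x'$, there is a subspace of $U$ of dimension $\gtrsim q^2c$ on which $\sum_{y\sim x'}u(y)^2\gtrsim qa^2\|u\|^2$.*

*Proof.* Let $b_y$ be the projection of $\delta_y$ onto $U$. Over symmetric operators $0<\Sigma\le I$ on $U$, maximize

$$\frac{2N}{n_0}\log\det\Sigma-\sum_y\log(a^2+b_y^T\Sigma b_y).$$

The maximum is attained, since the expression tends to $-\infty$ as $\det\Sigma\to0$. At a maximizer, put

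$$v_y=\frac{\Sigma^{1/2}b_y}{(a^2+b_y^T\Sigma b_y)^{1/2}}.$$

Decreasing $\Sigma$ is always allowed, and this gives $\sum_yv_yv_y^T\le(2N/n_0)I$. Scaling $\Sigma$ up increases the expression, because $\sum_y\|v_y\|^2<2N$. So $\Sigma$ has an eigenvalue equal to $1$. Applying the hypothesis to its eigenvector shows that $\|v_y\|^2\ge1/2$ for at least $qN$ vertices.

Let $Q_{x'}=\sum_{y\sim x'}v_yv_y^T$. Then $\sum_{x'}\operatorname{Tr}Q_{x'}\gtrsim qcN$. By (2.2),

$$\|Af\|^2\le2p^2N(\mathbf 1^Tf)^2+Cc\|f\|^2.$$

Applying this to each matrix entry of $y\mapsto v_yv_y^T$ gives

$$\sum_{x'}\operatorname{Tr}Q_{x'}^2\lesssim p^2N^3/n_0+cN\lesssim cN.$$

Thus a uniformly chosen eigenvalue of a uniformly chosen $Q_{x'}$ has mean $\gtrsim q$ and bounded second moment. By the Paley–Zygmund inequality, $\gtrsim q^2N$ of the matrices $Q_{x'}$ have $\gtrsim q^2c$ eigenvalues that are $\gtrsim q$. For $\xi$ in the span of the corresponding eigenvectors, $u=\Sigma^{1/2}\xi$ satisfies

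$$\sum_{y\sim x'}u(y)^2\ge a^2\xi^TQ_{x'}\xi\gtrsim qa^2\|u\|^2.\qquad∎$$

### 3.3 A self-consistent bound on the largest coordinate

*Proof of Theorem 2.* Apply Lemma 2 simultaneously to all pairs $x,x'$, all powers of two $\eta,a\in[N^{-2},1]$, and all $E\in\eta\mathbb Z$ with $|E|\le4\sqrt{c\log N}$.

Suppose that $[E-\eta,E+\eta]$ contains at least $n_0$ eigenvalues of $H$. Let $\theta=|\psi(x)|$ be the largest modulus of a coordinate among their eigenvectors. We claim that, for a constant $C_2$,

$$\theta^{2-2/s}\le c^{C_2}\eta N^{1/s}\qquad\text{or}\qquad\theta\le c/\sqrt N.\tag{3.3}$$

Let $U$ be spanned by $n_0$ of these eigenvectors. Each unit $u\in U$ has $\|u\|_\infty\le\sqrt{n_0}\,\theta$, and hence

$$\|u\|_s\ge\|u\|_\infty^{1-2/s}\ge\theta^{1-2/s}/c.$$

If $\eta>c^{-C_1-1}N^{1/2-1/s}\theta^{1-2/s}$, the first alternative in (3.3) already holds. Otherwise, Lemma 1 shows that Lemma 3 applies with $a=c^{-C_1-1}N^{-1/s}\theta^{1-2/s}$.

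Among the vertices supplied by Lemma 3, choose $x'$ at distance at least three from $x$ and with $|\psi(x')|\lesssim1/(q\sqrt N)$. All its neighbors belong to the set $Y$ of Lemma 2, and $q^2c\gg r$. Therefore

$$\theta\le c^{C_1+2}\eta N^{1/s}\theta^{2/s-1}+\frac{C}{q\sqrt N},$$

which proves (3.3).

Given $\theta_0\in(c/\sqrt N,1]$, choose $\eta\asymp c^{-C_2-1}N^{-1/s}\theta_0^{2-2/s}$. By (3.3), eigenvectors with $\|\psi\|_\infty\ge\theta_0$ occur only in intervals containing fewer than $n_0$ eigenvalues. There are at most $c/\eta$ intervals. The number of such eigenvectors is therefore at most

$$c^{C_2+4}N^{1/s}\theta_0^{-(2-2/s)}\le c^{C_2+4}N^{1/s}\theta_0^{-(1-\gamma)}.$$

Take $s$ close to $\mu$. For $\theta_0\le c/\sqrt N$, the claimed bound exceeds $N$. ∎

Part (a) of Theorem 1 is trivial if $m_k\le N^\varepsilon$. Otherwise, apply Theorem 2 with $\theta^2=N^\varepsilon/m_k$ and with $\varepsilon(1-\gamma)/4$ as its exponent parameter. There are at most $kN^{-\varepsilon(1-\gamma)/4}$ exceptions.

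## 4 The eigenvalue density on short scales

From now on, $s\in(\mu,2)$ is fixed and (1.4) holds, so that $|E|\asymp\sqrt{c\log N}$. Define

$$\Lambda=c^{1/s}\log c,\qquad S=\{v:|d_v-c-E|<\Lambda\},\qquad W=\|h_{S\setminus\{x\}}\|.$$

We have $\sqrt c\ll\Lambda\ll|E|$. By (2.1) and the equation $(\Delta-\lambda)\psi=X\psi$,

$$\mathbb P(x\in S)\le N^{o(1)}\varrho,\qquad\|\psi_{S^c}\|\lesssim\sqrt c/\Lambda\tag{4.1}$$

for every unit eigenvector of $H$ with $|\lambda-E|\le1$.

A small value of $|Z|$ means that $x$ resonates at energy $E$. We shall detune such resonances by deleting edges at a suitable distance from $x$. Until section 4.4, we make the provisional assumption that w.o.p.

$$\nu(\eta')\le N^{1-\delta}\eta'\qquad\text{for all }\eta'\in[\eta,1].\tag{4.2}$$

### 4.1 The resolvent at a typical vertex

Fix $\alpha\ge20$, and put $R=c^\alpha$ and $n=\lceil3\alpha\kappa\rceil$. Call $y$ *tame* if the ball of radius $n+1$ around it induces a tree and all vertices of this ball have $|d_v-c|\le|E|/2$.

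For tame $y$, let $H_y$ be the restriction of $H$ to the ball of radius $n$. Put $\varphi_y=(H_y-E)^{-1}\delta_y$ and $g_y=\varphi_y(y)$. The adjacency matrix of the ball has norm $O(\sqrt c)=o(|E|)$, so the Neumann series around the diagonal converges. It gives

$$g_y=\frac{1+o(1)}{d_y-c-E},\qquad\|\varphi_y\|\lesssim\frac1{|E|},\qquad\|(H-E)\varphi_y-\delta_y\|\lesssim\Big(\frac{\sqrt c}{|E|}\Big)^n=o(1/R).\tag{4.3}$$

**Lemma 4.** *W.o.p. at most $N^{1-\delta}$ vertices are not tame, and every interval $J$ with $|J|\ge1/R$ contains $g_y$ for at most $c^{12}|J|N$ tame vertices $y$.*

It will be important that the exponent $12$ does not depend on $\alpha$.

*Proof.* The neighborhood of a given vertex agrees with a Poisson$(c)$ Galton–Watson tree up to total variation error $N^{-1+o(1)}$. The root fails to be tame with probability at most $N^{-2\delta+o(1)}$. Put $\vartheta_i=|E|^{-2(i+1)}$. Let $P_i$ be the supremum, over intervals $J$ of length $\vartheta_i$, of the probability that the root is tame and its value $g$ lies in $J$.

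Fix $6\le i\le n$. Condition on the tree up to generation $i$, and assume this part is compatible with tameness. The next generation has a Poisson number of vertices with mean $M\gtrsim c^7$. Each has a uniformly chosen parent and an independent subtree.

Add further such vertices one at a time, obtaining trees $\mathcal T_j$ for $0\le j\le E^2\le c^2$. The likelihood ratio between $\mathcal T_j$ and $\mathcal T_0$ is $1+o(1)$ when the size of generation $i+1$ is within $c\sqrt M$ of $M$. This event has overwhelming probability under both laws. In particular, all the trees are tame outside an event of probability $N^{-2\delta+o(1)}$.

By the Schur complement formula, attaching a subtree at $v$ adds $1+o(1)$ to the diagonal entry at $v$. The resolvent entry between the root and $v$ is a product of $i+1$ diagonal resolvent entries of subtrees, each of order $1/|E|$. Hence each addition decreases $g$ by an amount $\asymp\vartheta_i$.

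It follows that only $O(1)$ of the values $g(\mathcal T_j)$ lie in a given interval of length $\vartheta_i$. If any does, then $g(\mathcal T_0)$ is within $O(\vartheta_{i-1})$ of that interval. Taking expectations,

$$E^2P_i\lesssim P_{i-1}+N^{-2\delta+o(1)}.$$

Since $P_5\le1$, we obtain $P_n\lesssim E^{12}\vartheta_n=o(c^{12})\vartheta_n$. This proves both assertions in expectation, with room to spare.

Changing one edge changes each count by at most $b=O((2c)^{n+2})$. The Bernstein form of the bounded differences inequality [22] bounds the probability of a deviation $t$ by $2\exp(-t^2/(N^2pb^2+bt))$. So the counts are w.o.p. within $N^{2/3}$ of their means. A union bound over a grid of mesh $1/R$ in $[-1,1]$ finishes the proof. ∎

Consider a graph $\mathcal G'$ and a set $T$, and let $G'$ be the resolvent $G^{(T)}$ of $\mathcal G'$. Call $y$ *typical* for $(\mathcal G',T)$ if

$$|d'_y-c|\le|E|/2,\qquad \tfrac12\le|EG'_{yy}|\le3,\qquad\operatorname{Im}G'_{yy}\le1/R.$$

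Call the pair $(\mathcal G',T)$ *regular* if both of the following hold:

- All but $N^{1-\delta/2}$ vertices are typical.
- Every interval $J$ with $|J|\ge1/R$ contains $\operatorname{Re}G'_{yy}$ for at most $c^{13}|J|N$ vertices.

**Lemma 5.** *Assume (4.2) and $\eta\le1/R$. W.o.p. the pair $(\mathcal G',T)$ is regular whenever $|T|\le2$ and $\mathcal G'$ is obtained from $\mathcal G$ by deleting some edges at one vertex $a$.*

*Proof.* These modifications change eigenvalue counts by $O(c)$. Let $K$ be the part of $|G'|$ belonging to eigenvalues within distance $1$ of $E$. Then $|G'|\le I+K$, and (4.2) gives $\operatorname{Tr}K\lesssim N^{1-\delta}\log N$.

Each vertex lies in $N^{o(1)}$ balls of radius $n+1$. So all but $N^{1-\delta+o(1)}$ vertices $y$ are tame in $\mathcal G$, have a ball that avoids $T\cup\{a\}$, and satisfy $\sum_vK_{vv}\le1$ on this ball.

For such $y$, the vector $f=(H-z)\varphi_y-\delta_y$ is supported in the ball, and $\|f\|=o(1/R)$ by (4.3). Since $G'(\delta_y+f)=\varphi_y$,

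$$G'_{yy}=g_y-\varphi_y^Tf+f^TG'f,\qquad |f^TG'f|\le2\|f\|^2.$$

Thus $|G'_{yy}-g_y|\le1/R$. Now use (4.3) and Lemma 4. ∎

### 4.2 Good neighbors

Resonances are rare events, so we need information near every vertex, including the atypical ones. Put

$$\sigma=N^{-\delta/2},\qquad\omega=\sigma\sqrt\eta.$$

Any vector $u$ satisfies $|u(y)|\le\omega\|u\|$ at all but $\omega^{-2}\le N^{1-\delta}$ vertices.

**Lemma 6.** *Assume (4.2) and $\eta\le1/R$. W.o.p. the following holds for all vertices $x,a$, possibly equal, with $T=\{x,a\}$. All but $3\log c$ neighbors $v$ of $a$ are* good, *in the following sense. They satisfy*

$$v\notin T,\qquad |d_v-c|\le|E|/2+1,\qquad |G^{(T)}_{vv}|\lesssim1/|E|,$$

*and there is a number $q_v$ with $|q_v|\asymp1/|E|$ such that*

$$|u(v)-q_vu(a)|\lesssim c\sigma|u(a)|+\omega\|u\|\tag{4.4}$$

*for every $u$ with $(H-z)u=0$ outside $T$.*

*Proof.* Condition on the number $d\le2c$ of edges from $a$ to $T^c$, and on all other edges of the graph. List the endpoints $y_1,\dots,y_d$ in random order. They are uniformly distributed distinct vertices of $T^c$.

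For $J\subset\{1,\dots,d\}$, let $\mathcal G_J$ retain only those edges $ay_i$ with $i\in J$. Let $G_J$ be its resolvent $G^{(T)}$. Let $V_J$ be the space of solutions of $(H_J-z)u=0$ outside $T$, and let $\pi_J(y)$ be the norm of the functional $u\mapsto u(y)$ on $V_J$. Then $\sum_y\pi_J(y)^2=\dim V_J\le2$.

A *violation* for $J$ is one of the following:

- an index $i\notin J$ such that $y_i$ is not typical for $(\mathcal G_J,T)$, or $\pi_J(y_i)>\omega$;
- two distinct indices $i,j\notin J$ such that $|G_J(y_i,y_j)|>\omega\|G_J\delta_{y_j}\|$.

Given $(y_i)_{i\in J}$, and provided $(\mathcal G_J,T)$ is regular, each specified violation has probability $O(\sigma)$.

Start with $J=\varnothing$. As long as a violation exists, add its indices to $J$. A union bound over the successive indices shows that this continues for $m$ steps, through regular pairs, with probability at most $(Cd^2\sigma)^m$. This is negligible for $m=\lceil\log c\rceil$. By Lemma 5, w.o.p. we reach a set $J$ with $|J|\le2m$ and no violations.

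We show that $y_i$ is good for $i\notin J$. Put $\chi_i=G_J(y_i,y_i)$. The Ward identity gives $\|G_J\delta_{y_i}\|\le\eta^{-1/2}$. So the matrix $\Gamma=(G_J(y_i,y_j))_{i,j\notin J}$ has offdiagonal entries of modulus at most $\sigma$, and norm $O(1/|E|)$. The corresponding block of $G^{(T)}$ is $(I+\Gamma)^{-1}\Gamma$, which gives the bound on $G^{(T)}_{vv}$.

Given $u$, put $f_i=u(a)-u(y_i)$ for $i\notin J$. The vector

$$u-\sum_{i\notin J}f_iG_J\delta_{y_i}$$

belongs to $V_J$ and has norm at most $\|u\|+\eta^{-1/2}\|f\|_1$. Evaluating it at $y_i$ gives

$$|u(a)-(1+\chi_i)f_i|\le\omega\|u\|+2\sigma\|f\|_1.$$

Summing over $i$ shows that $\|f\|_1\lesssim c(|u(a)|+\omega\|u\|)$. Substituting this back proves (4.4) with $q_{y_i}=\chi_i/(1+\chi_i)$. ∎

### 4.3 Detuning a resonance

Resampling at increasing distances from a vertex was used for anticoncentration in [13]. The argument below needs only one or two edge deletions per scale. It also keeps track of three other quantities. Define the event

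$$\mathcal E(\ell;t_1,t_2,t_3)=\big\{x\in S,\ |Z|\le\ell,\ W\ge t_1,\ \nu(\eta)\ge t_2,\ \eta\|\hat G\|\ge t_3\big\}.$$

**Proposition 7.** *Assume (4.2) and fix $\varepsilon>0$. Uniformly in $\ell\in[\eta,1]$ and $t_1,t_2,t_3\ge0$, and up to a negligible additive error,*

$$\mathbb P\,\mathcal E(\ell;t_1,t_2,t_3)\le N^\varepsilon\ell\;\mathbb P\,\mathcal E\big(1;N^{-\varepsilon}t_1,\,t_2-c,\,t_3-\tfrac1{20}\big).$$

*Proof.* We show that, for $R\ell\le1$ and up to a negligible error,

$$\mathbb P\,\mathcal E(\ell;t_1,t_2,t_3)\le\frac{c^{16}}R\;\mathbb P\,\mathcal E\big(R\ell;\,t_1/4,\,t_2-2,\,t_3-C/|E|\big).\tag{4.5}$$

At most $\log N/(\alpha\log c)$ applications bring $\ell$ into $(1/R,1]$. The accumulated factor is at most $N^{16/\alpha}R\ell$, and the thresholds change by less than the proposition allows. So it suffices to prove (4.5) and take $\alpha$ large.

Call the two events in (4.5) $\mathcal E$ and $\mathcal E'$. Let $\mathcal G\in\mathcal E$ satisfy the conclusions of Lemmas 5 and 6.

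*Step 1: finding a vertex with the right amplitude.* Consider a walk $x=a_0,a_1,\dots$ in which each $a_{i+1}$ is a good neighbor of $a_i$. We claim that

$$|\hat G_{a_ia_i}|+|\hat G_{a_ia_{i+1}}|\lesssim1/|E|\qquad\text{uniformly in }i.\tag{4.6}$$

Lemma 6 with $a=x$ bounds $\hat G_{a_1a_1}$. If $v$ is a good neighbor of $a\ne x$, apply (4.4) to $u=\hat G\delta_a$. With the Ward identity, this gives

$$|\hat G_{va}|\lesssim|\hat G_{aa}|/|E|+\sigma|\hat G_{aa}|^{1/2}.$$

The identity $\hat G_{vv}=G^{(\{x,a\})}_{vv}+\hat G_{va}^2/\hat G_{aa}$ now proves (4.6) by induction.

By (2.5), $\omega\|h\|\le\sigma\sqrt\ell$. So (4.4) gives $|h(a_{i+1})|\asymp|h(a_i)|/|E|$ as long as $|h(a_i)|^2\ge\ell$. Stop at the first vertex $a=a_j$ with $|h(a)|^2\le R\ell/10$. Then

$$1\le j\le\log N,\qquad R\ell/c^2\le|h(a)|^2\le R\ell/10.\tag{4.7}$$

The walk is a path. Good neighbors of $a$ are not on it, since $|h|$ is smaller there than anywhere on the path.

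Give each path its simple random walk weight $\prod_{i<j}d_{a_i}^{-1}$. A random step fails to be good with probability $O(\log c/c)=o(1/\log N)$. Hence the stopped good paths have total weight $1-o(1)$.

*Step 2: deleting edges.* Delete the edges from $a$ to one or two of its good neighbors $y$. By (2.6) and (4.6),

$$h'=h+\sum_y(1+o(1))f_y,\qquad f_y=h(a)\hat G(\delta_a-\delta_y),\tag{4.8}$$

and

$$|Z'|\le R\ell,\quad h'(a)=(1+o(1))h(a),\quad |\hat G'_{aa}|\lesssim\frac1{|E|},\quad\eta\|\hat G'-\hat G\|\lesssim\frac1{|E|}.\tag{4.9}$$

The last bound uses the Ward identity. The set $S$ is unchanged, and $\nu(\eta)$ changes by at most $2$. So the new graph belongs to $\mathcal E'$ provided that $W'\ge W/4$.

Suppose that this inequality fails for each of two single deletions $ay_1$ and $ay_2$. Then, on $S\setminus\{x\}$, each $f_{y_i}$ is within $(\frac14+o(1))W$ of $-h$. By (4.8), deleting both edges gives $W'\ge(\frac12-o(1))W$. Thus, for each stopped good path, either $\gtrsim c$ single deletions or $\gtrsim c^2$ double deletions lead into $\mathcal E'$.

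*Step 3: few edges restore the resonance.* Call a pair $(\mathcal G',a)$ *sensitive* if at most $Cc^{15}N/R$ choices of a new edge $ay$, with $y\neq x$, give $|Z(\mathcal G'+ay)|\le\ell$. We show that each single deletion in Step 2 produces a sensitive pair.

The pair $(\mathcal G',\{x\})$ is regular. By (2.5), (4.7), (4.9) and the Ward identity, all but $O(N^{1-\delta/2})$ vertices $y$ are typical and satisfy

$$|h'(y)|\le c\sigma|h(a)|,\qquad|\hat G'_{ay}|\le\sigma.$$

For these vertices, (2.6) gives

$$Z(\mathcal G'+ay)=Z'+h'(a)^2\Big(\frac1{1+\hat G'_{aa}+\hat G'_{yy}}+O(c\sigma)\Big).$$

By (4.7), requiring this to have modulus at most $\ell$ confines $\operatorname{Re}\hat G'_{yy}$ to an interval of length $O(c^2/R)$. Regularity now gives sensitivity.

*Step 4: counting.* Up to a negligible error, Steps 1 and 2 bound $\mathbb P(\mathcal E)$ by a constant times a sum over graphs, paths and deletions leading into $\mathcal E'$. Each term is the probability of the graph times the weight of the path. It is further multiplied by $c^{-1}$ for a single deletion, and by $c^{-2}$ for a double deletion.

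Reorder this sum according to the final graph in $\mathcal E'$. The deletions preserve the path and its weight. In any graph, the paths from $x$ of lengths $1,\dots,\lfloor\log N\rfloor$ have total weight at most $\log N$. Restoring an edge multiplies the probability of a graph by $p/(1-p)$.

In a double deletion, there are at most $N$ choices for the first restored edge. In either case, Step 3 leaves at most $Cc^{15}N/R$ choices for the last one. Since $pN=c$, the sum is $O(c^{15}\log N/R)\,\mathbb P(\mathcal E')$. This proves (4.5). ∎

### 4.4 Counting eigenvalues

*Proof of Theorem 3.* By (4.1), each eigenvector counted by $\nu(\eta)$ has mass at least $1/2$ on $S$. Hence

$$\nu(\eta)\le4\eta\sum_{v\in S}\operatorname{Im}G_{vv}.$$

Assume (4.2) for the moment. Use $\operatorname{Im}G_{xx}\le1/|Z|$, split $|Z|\in[\eta,1]$ into dyadic ranges, and apply Proposition 7. Up to negligible errors,

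$$\mathbb E[\nu;\ \nu\ge t]\le N^{1+o(1)}\eta\,\mathbb P(x\in S,\ \nu\ge t-c)\le N^{1+o(1)}\varrho\eta\;\mathbb P(\nu\ge t-5c).\tag{4.10}$$

For the second inequality, resample all edges at $x$. This changes $\nu$ by at most $4c$ and makes it independent of $d_x$.

Taking $t=0$ gives the bound on the mean. For $t\ge\frac12N^\varepsilon(1+N\varrho\eta)$, (4.10) gives $\mathbb P(\nu\ge t)\le N^{-\varepsilon/2}\mathbb P(\nu\ge t-5c)$ up to a negligible error. Iterating any fixed number of times gives the tail bound.

It remains to remove (4.2). At $\eta=1$, Proposition 7 is not needed, since $|Z|\ge1$. Suppose the theorem is known at all scales in $[\min(1,N^{\delta/4}\eta),1]$. Apply it with $\varepsilon=\delta/2$ at the dyadic scales in this range. By monotonicity of $\nu$, w.o.p.

$$\nu(\eta')\lesssim N^{\delta/2}\big(1+N^{1+\delta/4}\varrho\eta'\big)=o(N^{1-\delta}\eta')\qquad\text{for all }\eta'\in[\eta,1].$$

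So (4.2) holds at $\eta$. At most $4/\delta+1$ such steps cover the whole range. ∎

In particular, (4.2) holds throughout the range (1.4).

## 5 Localization

### 5.1 A self-consistent bound on a fractional moment

We use fractional moments in the spirit of Aizenman and Molchanov [15], but with an exponent larger than one and at positive $\eta$. Throughout this section, $\eta\le N^{-\delta}$. Put

$$b_v=(G\delta_v)_S,\qquad\Phi=\mathbb E\|b_x\|^s<\infty.$$

We first remove the conditioning on an unusual degree.

**Lemma 8.** *Up to a negligible additive error,*

$$\mathbb E\Big[\Big(\frac W{1+|Z|}\Big)^s;\ x\in S\Big]\le N^{o(1)}\varrho\,\Phi.$$

*Proof.* Draw an independent copy $d^*$ of $d_x$. Add or delete uniformly chosen edges at $x$ until its degree is $d^*$, and let $Y$ be the set of their other endpoints. The resulting graph $\mathcal G^*$ has the original law and is independent of $d_x$. Stars will denote quantities of this graph.

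W.o.p. $|Y|\le c^{1/\mu+o(1)}=o(c/\log c)$. Fix a graph $\mathcal G$ satisfying the conclusions of Lemmas 4 and 6. With conditional probability $1-o(1)$, all deleted neighbors are good, and all added neighbors are tame and have $|h(y)|\le\omega\|h\|$. On this event, $S\setminus\{x\}\subset S^*$. Moreover, (2.5) and (4.4) give $|h(y)|\lesssim1+|Z|$ for $y\in Y$. The exact identity

$$(H^*-z)h=Z\delta_x\pm\sum_{y\in Y}(1-h(y))(\delta_x-\delta_y)$$

then implies

$$\frac W{1+|Z|}\lesssim c\max_{v\in Y\cup\{x\}}\|b_v^*\|.$$

Given $\mathcal G^*$ and $d_x$, the set $Y$ consists either of neighbors of $x$ or of uniformly chosen nonneighbors. By symmetry and (2.2), the expectation of $\sum_{v\in Y\cup\{x\}}\|b_v^*\|^s$, given any value $d_x\le2c$, is $O(c\Phi)$ up to a negligible error. Now use (4.1). ∎

**Proposition 9.** *Fix $\theta\in(0,\delta/2]$. If $\varrho\eta^{1-s}\le N^{-6\theta}$, then $\Phi\le N^{-5\theta}$.*

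*Proof.* The row constraint gives $G\mathbf 1=-\mathbf 1/(c+z)$. So, for $v\notin S$,

$$(d_v-c-z)b_v=\sum_yX_{vy}b_y-\frac p{c+z}\mathbf 1_S.$$

The last term has norm $O(N^{-1/2})$. The coefficient on the left has modulus at least $\Lambda$, which is much larger than $\|X\|_{s\to s}$ by (2.3). Therefore

$$\sum_v\|b_v\|^s\lesssim\sum_{v\in S}\|b_v\|^s+N^{1-s/2}.$$

For $x\in S$, we have $\|b_x\|\le(1+W)/|Z|$. The region $|Z|>1$ is covered by Lemma 8 and (4.1). For $\ell\in[\eta,1]$, integrate Proposition 7 over $t_1$ and then use Lemma 8. This gives

$$\mathbb E\big[(1+W)^s;\ x\in S,\ |Z|\le\ell\big]\le N^{o(1)}\varrho\,\ell\,(1+\Phi).$$

Multiplying by $\ell^{-s}$ and summing over dyadic $\ell$, we obtain

$$\Phi\le N^{o(1)}\varrho\eta^{1-s}(1+\Phi)+O(N^{-1/2}),$$

which proves the claim. ∎

### 5.2 From resolvents to eigenvectors

*Proof of Theorem 1 (b) and (c).* We may take $\varepsilon$ small. Part (b) is trivial when $N^\varepsilon m_k\ge N$, so assume $k\le N^{1-\varepsilon(1-\gamma)/2}$. Set $\delta=\varepsilon(1-\gamma)/20$. Choose $s>\mu$ close to $\mu$, and then $\theta\le\delta/2$ small. Put

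$$\varrho=\frac{kN^{\theta/4}}N,\qquad\eta=\max\big\{N^{-1/s},\ (\varrho N^{6\theta})^{1/(s-1)}\big\}.$$

These values satisfy the bounds on $\varrho$ and $\eta$ in (1.4), as well as $\eta\le N^{-\delta}$ and the hypothesis of Proposition 9. Since $\mu/(\mu-1)=2/(1-\gamma)$, the choices of $s$ and $\theta$ can be made so that

$$N^{10\theta}(1+N\varrho\eta)\le N^\varepsilon m_k.\tag{5.1}$$

They can also be made so that, in case (c), $\eta=N^{-1/s}$ and $N\varrho\eta\le N^{-6\theta}$.

By (2.4), outside an event of probability $N^{-\theta/4+o(1)}$, the $k$ eigenvalues in question lie in the region where $e^{-E^2/2c}\le\varrho$ and $|E|\le3\sqrt{c\log N}$. Cover this region by $O(c/\eta)$ intervals $[E-\eta,E+\eta]$ centered in it.

For one such interval, call $x\in S$ *bad* if

$$W>N^{-\theta}\qquad\text{or}\qquad|Z|>N^\theta\eta.$$

In case (c), also call it bad if $\eta\|\hat G\|\ge1/4$. We claim that

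$$\mathbb E[\operatorname{Im}G_{xx};\ x\text{ bad}]\le\varrho N^{-\theta+o(1)}.\tag{5.2}$$

We first record a deterministic estimate. For $x\in S$ and $v\notin S$, we have $(d_v-c-z)h(v)=(Xh)(v)-pZ/(c+z)$. If $|Z|\le\sqrt N$, this gives

$$\|h-\delta_x\|\lesssim W+\sqrt c/\Lambda.\tag{5.3}$$

There are four contributions to (5.2).

(i) Suppose $|Z|>N^\theta$. Then $\operatorname{Im}G_{xx}\le N^{-\theta}$, and (4.1) suffices.

(ii) Suppose $W>N^{-\theta}$ and $|Z|\le N^\theta$. Use $\operatorname{Im}G_{xx}\le1/|Z|$, and apply Proposition 7 on the dyadic ranges of $|Z|\le1$. The contribution is at most

$$N^{o(1)}\,\mathbb P\Big(x\in S,\ \frac W{1+|Z|}\ge\tfrac12N^{-2\theta}\Big)\le\varrho N^{4\theta-5\theta+o(1)},$$

by Lemma 8 and Proposition 9.

(iii) Suppose $W\le N^{-\theta}$ and $N^\theta\eta<|Z|\le N^\theta$. By (5.3), $\operatorname{Im}G_{xx}=\eta\|h\|^2/|Z|^2\lesssim\eta/|Z|^2$. By Proposition 7 and (4.1), the range $|Z|\asymp\ell$ contributes at most $N^{o(1)}\varrho\eta/\ell$. Summing over dyadic $\ell\ge N^\theta\eta$ gives the required bound.

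(iv) In case (c), suppose $\eta\|\hat G\|\ge1/4$. Proposition 7 bounds the contribution by $N^{o(1)}\mathbb P(x\in S,\ \eta\|\hat G\|\ge1/5)$.

Let $G_\varnothing$ be the resolvent of the graph with $x$ and its edges removed. It is independent of $d_x$. Theorem 3 for $N-1$ vertices, with $\varrho$ replaced by $2\varrho$, gives

$$\mathbb P(\eta\|G_\varnothing\|\ge1/10)\le N^{1+o(1)}\varrho\eta.$$

Given $d_x$, the empty set has no violations, in the sense of the proof of Lemma 6 with $a=x$, with probability $1-O(c^2\sigma)$. The resolvent and Ward identities then give

$$\eta\|\hat G-G_\varnothing\|\le2\sum_{y\sim x}\operatorname{Im}(G_\varnothing)_{yy}\le4c/R=o(1).$$

The contribution is therefore at most $N^{o(1)}\varrho(N\varrho\eta+\sigma)$. This completes the proof of (5.2).

The eigenvectors belonging to one interval have total mass at most $2\eta\operatorname{Im}G_{xx}$ at $x$. Sum (5.2) over vertices and intervals. The expected total mass that eigenvectors place on the bad vertices of their intervals is at most

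$$N\varrho\,N^{-\theta+o(1)}=kN^{-3\theta/4+o(1)}.$$

By Markov's inequality, with probability at least $1-N^{-\theta/5}$, all but $kN^{-\theta/4}$ eigenvectors place mass at most $N^{-\theta/4}$ on bad vertices. By (4.1), for a small fixed $\zeta>0$, each of these eigenvectors has mass at least $1-c^{-\zeta}$ on the vertices of $S$ that are not bad.

Each such vertex has $|G_{xx}|\ge N^{-\theta}/\eta$. By Theorem 3 at dyadic scales, their number is w.o.p. at most

$$N^{2\theta}\eta^2\operatorname{Tr}G^*G\le N^{3\theta}(1+N\varrho\eta+N\eta^2).$$

Our choice of $\eta$ gives $N\eta^2\le1+N^{6\theta}N\varrho\eta$. Part (b) now follows from (5.1).

For part (c), take one of these eigenvectors $\psi$, with eigenvalue $\lambda$ of $H$. Choose a vertex $x\in S$ that is not bad and has $\psi(x)\ne0$. Since $|\lambda-z|\,\|\hat G\|<1/2$, the eigenvalue equation away from $x$ gives

$$\frac{\psi}{\psi(x)}-\delta_x=\big(I-(\lambda-z)\hat G\big)^{-1}(h-\delta_x).$$

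By (5.3), the right side has norm $O(N^{-\theta}+\sqrt c/\Lambda)$. Hence $\psi(x)^2\ge1-c^{-\zeta}$ for $\zeta<2/s-1$. The sign of $E$ played no role, so the argument covers both ends of the spectrum. ∎

## 6 Outlook

For $c=(\log N)^{\kappa+o(1)}$ with $\kappa>1$, we have located the localization transition of the ordinary graph Laplacian and found the fractal dimension of typical eigenvectors throughout the tails. The exponents are those suggested by a Lévy–Rosenzweig–Porter model of index $\mu=2\kappa/(\kappa+1)$, although the offdiagonal entries take only two values. This makes the analogy discussed in [1] quantitative for sparse graphs.

The scale $\eta\approx\varrho^{1/(\mu-1)}$ in Proposition 9 can be read as the width of a resonance. By analogy with resonant delocalization [16], we expect a positive width on the infinite tree at all the energies considered here. In the finite graph, localization sets in when this scale drops below the level spacing.

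Our results concern exponents and allow a vanishing fraction of exceptional eigenvectors. They do not resolve the window $k=k_*N^{o(1)}$ or determine local eigenvalue statistics. We have also not treated $\kappa\le1$, where degrees near the ends of the spectrum need not be close to $c$, or degrees growing faster than every power of $\log N$. Formula (1.2) suggests that, at $c\asymp\log N$, all but a vanishing fraction of the $N^{1-\varepsilon}$ outermost eigenvectors are localized for every $\varepsilon>0$.
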